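# Information cascades on networks without hubs: a classification of the phase diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential voting in which a fraction $p$ of the voters are herders, who follow the majority of $r$ earlier voters ($r\ge3$ odd), while the others vote independently. On the standard growing networks the symmetric model has a continuous cascade transition at a network-independent point $p_c$. We determine how much of this picture is forced. In the symmetric model, a nonnegative function of $p$ is the order parameter of a tree-like network if and only if it is a pointwise limit of continuous functions and does not exceed the mean-field order parameter. Every such function occurs on a fixed network in which nobody is cited more than $r+1$ times, whereas at most $r$ citations rule out the two-peak phase. In particular, more herding can destroy a cascade, and the cascade phase can be any countable union of compact subsets of $(p_c,1)$. For the asymmetric model with fallible independents and $p$ close to 1, we characterize the sets of $p$ at which a wrong cascade can occur. We also construct periodic lattices of bounded degree on which the symmetric model loses and regains its memory arbitrarily many times as $p$ increases.

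## I. Introduction

People who cannot judge a question themselves often copy the choices of others. Accidental early choices can then fix the opinion of a whole population. This is an information cascade [1]. Each person observes only a few others, so one would like to know what the network of observations contributes.

Hisakado, Nakayama and Mori [2] studied this question on networks indexed by a parameter $\omega$ that controls the size of hubs. Using a continuum approximation and simulations, they found a cascade transition for every $\omega>-1$, at a critical point independent of $\omega$. In the symmetric case it is continuous with exponent $\beta=1/2$. It disappears at $\omega=-1$, where a voter is cited at most $r$ times. For $\omega$ slightly above $-1$, that limit is $r+1$.

The same critical point appears in rigorous work on random layered networks [3] and random recursive networks [4]. The underlying urn dynamics were analyzed in [5], and for preferential attachment in [6]. It is also the threshold for reliable computation by noisy formulas [7,8]. These results suggest that a network without short loops either shows the mean-field transition or loses it at a bottleneck. At the least, one expects a single critical point, as for broadcasting on trees [9].

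We show that neither expectation is correct, and we describe exactly what can happen in the symmetric model on tree-like networks. The mean-field order parameter is an upper bound. Apart from an unavoidable regularity condition, there is no other restriction, even under the hub bound $r+1$. The reason is that a network of majority voters can evaluate the sign of any polynomial in its own herder ratio $p$, and keep or erase its opinion accordingly.

Non-monotone phase diagrams are known in other models. They occur for hard-core and Widom–Rowlinson models on special graphs [10] and for a random-bond Ising model [11]. The closest precedent is the cellular automaton of Marsan, Sablik and Törmä [12], whose specially designed rule gives two transitions as the noise varies. Here the rule is plain majority, which is monotone and symmetric, and only the wiring is chosen. We know of no earlier re-entrant example for this rule. Storing a bit in a large group and restoring it by randomly wired majority gates is von Neumann's idea [13]. For the periodic lattice we use Toom's theorem [14].

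Sections II and III define the networks and the voting model. Section IV states the results and proves the restrictions, and Section V gives the construction. Section VI contains concluding remarks. Two technical proofs and the lattice case are in the appendices.

## II. Network

Fix an odd integer $r\ge3$. A *network* consists of voters $1,2,\dots$. The first $r$ have no references, and each later voter cites $r$ different earlier voters. The network depends neither on $p$ nor on the votes. It is *hub-free* if nobody is cited more than $r+1$ times.

A voter is *$k$-clean* if following references from that voter for at most $k$ steps reaches $1+r+\dots+r^k$ different voters. The network is *tree-like* if, for every $k$, the $k$-clean voters have density one.

Our networks are assembled from blocks. A *group* of size $N$ is a set of $N$ voters. A *register* of size $N$ consists of $r$ disjoint such groups.

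1. A **gate** takes $r$ disjoint groups and creates a new group, joined to each input by an independent uniformly random bijection.
2. A **mixture** with weight $\lambda\in[0,1]$ takes two disjoint groups. It forms a group from $\lfloor\lambda N\rfloor$ random members of the first and $N-\lfloor\lambda N\rfloor$ random members of the second. It creates no voters.
3. A **channel** of length $L$ is a sequence of $L$ layers. Each layer is a register made of $r$ gates, all of which read the preceding register. The length is $N$ unless stated otherwise.
4. A **reset** is a channel in which all bijections are the identity. It therefore consists of $N$ disjoint strips of width $r$.
5. **Branching** turns a register into any larger number of groups, one at a time. Given $k\ge r$ groups numbered modulo $k$, create gates $i=0,\dots,k$, where gate $i$ reads groups $ir,\dots,ir+r-1$. Each old group is read at most $\lceil r(k+1)/k\rceil=r+1$ times.

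Each output group will enter at most one further block, so the resulting network is hub-free. Voters are numbered in order of creation.

## III. Voting Model

There are two candidates, $C_0$ and $C_1$, and we write votes as 0 and 1. Each voter has a *type*, which is herder with probability $p\in(0,1)$ and independent otherwise. Each also has a *coin*, which equals 1 with probability $q\in[1/2,1)$. All types and coins are independent. Independents, and the first $r$ voters, vote their coins. Herders vote with the majority of their references.

For fixed types and coins the model is *monotone*: raising some votes cannot lower any later vote. Let $Z(t)$ be the fraction of ones among the first $t$ votes. The *density* of a group is its fraction of ones.

If the references of a voter are independent and equal 1 with probabilities $x_1,\dots,x_r$, that voter votes 1 with probability
$$
F(x_1,\dots,x_r)=(1-p)q+p\,P(\text{the majority is }1).
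$$
Write $f(x)=F(x,\dots,x)=(1-p)q+p\pi(x)$. The self-consistent equation of [2] is
$$
z=f(z). \tag{1}
$$
Since $\pi'(x)\propto[x(1-x)]^{(r-1)/2}$, Eq. (1) has at most three roots in $[0,1]$, counted with multiplicity. When there are three distinct roots $z_-<z_0<z_+$, they depend smoothly on $p$, and
$$
f'(z_\pm)<1<f'(z_0).
$$

For $q=1/2$ this happens exactly when $p>p_c=1/\pi'(1/2)$. Then $z_0=1/2$ and $z_\pm=(1\pm m(p))/2$, which defines the mean-field order parameter $m$. For $p\le p_c$ we put $m(p)=0$ and $z_\pm=1/2$. For example, $r=3$ gives $p_c=2/3$ and $m(p)=\sqrt{3-2/p}$ for $p>p_c$.

We use three notions.

- For $q=1/2$, a network has *order parameter* $\mu$ if $|2Z(t)-1|\to\mu(p)$ almost surely for every $p\in(0,1)$. If $\mu(p)>0$, then $Z(t)$ converges because its increments tend to zero. By symmetry the limits $(1\pm\mu(p))/2$ are equally likely. This is the two-peak, or cascade, phase.
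- For $q>1/2$, there is a *wrong cascade* if $P(\limsup Z(t)<1/2)>0$.
- A network *forgets* at $p$ if, for every $T$, almost surely all sufficiently late votes are unaffected by any change of the first $T$ votes. The remaining types and coins are held fixed.

## IV. Phase Diagrams on Networks

A function is of *Baire class one* if it is a pointwise limit of continuous functions. A subset of an open interval is $F_\sigma$ if it is a countable union of compact sets.

### A. Symmetric case, $q=1/2$

**Theorem 1.** *Let $q=1/2$. For $\mu:(0,1)\to[0,1]$, the following are equivalent.*

*(a) $\mu$ is the order parameter of a tree-like network.*

*(b) $\mu$ is of Baire class one and $\mu\le m$.*

*(c) $\mu$ is the order parameter of a hub-free tree-like network that forgets at every $p>p_c$ with $\mu(p)=0$.*

The last clause of (c) says that above $p_c$ the one-peak phase is a true loss of memory. The early votes do not survive even in a small minority.

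For example, fix $p_0\in(p_c,1)$.

- Taking $\mu=\min\{m,(p-p_0)^\beta\}$ above $p_0$, and zero elsewhere, gives a transition at $p_0$ with any exponent $\beta>0$. The choice $\beta=0$ gives a jump.
- Taking $\mu=m$ below $p_0$, and zero elsewhere, gives a cascade that disappears when herding becomes stronger.
- Taking $\mu=m\sum_{i\ge1}2^{-i}\mathbf 1_{K_i}$, with $K_i\subset(p_c,1)$ compact, gives the cascade phase $\bigcup_iK_i$.

The set where a function of Baire class one is positive is always $F_\sigma$. The possible cascade phases in Theorem 1 are therefore exactly the $F_\sigma$ subsets of $(p_c,1)$.

### B. Asymmetric case, $q>1/2$

**Theorem 2.** *For each $q\in(1/2,1)$ there is $p_*=p_*(q,r)<1$ with the following property. A set $S\subset(p_*,1)$ is the set of $p\in(p_*,1)$ at which some fixed network has a wrong cascade if and only if $S$ is $F_\sigma$.*

*The network can be chosen hub-free and tree-like, with the following behavior. For $p\in S$, $Z(t)$ converges almost surely to $z_-$ or $z_+$, each with positive probability. For $p\in(p_*,1)\setminus S$, the network forgets and $Z(t)\to z_+$ almost surely.*

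The assumption $q<1$ is needed. If independents never err, lowering $p$ can only raise votes, so the wrong cascades occupy an interval.

### C. Periodic lattice

A *cell* is a finite acyclic network with three input registers and one output register, all of the same size. Each of its non-input voters cites $r$ different voters. Place a copy at every $(x,s)\in\mathbb Z^2\times\{1,2,\dots\}$. Its inputs are the outputs at $(x,s-1)$, $(x+e_1,s-1)$ and $(x+e_2,s-1)$. The votes at time $s=0$ are prescribed. This lattice has bounded degree, although it need not be hub-free.

**Theorem 3.** *Let $q=1/2$, and let $A,B\subset(p_c,1)$ be disjoint finite sets. There is a cell with the following two properties.*

*For $p\in A$, the probability that the output at $(x,s)$ depends on the initial votes is at most $(3/4)^s$.*

*For $p\in B$ and unanimous initial votes, the majority of the output at $(x,s)$ agrees with them with probability at least $3/4$, for all $x$ and $s$.*

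Interlacing $A$ and $B$ gives arbitrarily many transitions.

### D. Restrictions

We first show that the hub bound cannot be lowered.

**Proposition.** *If nobody is cited more than $r$ times, the network forgets for every $p<1$. Moreover, $\liminf Z(t)$ and $\limsup Z(t)$ are almost surely constant, so there is no two-peak phase.*

*Proof.* Let $t\ge r$. The first $t$ voters receive at most $rt$ citations, of which $r(t-r)$ come from among themselves. Hence at most $r^2$ later voters cite them. With probability at least $(1-p)^{r^2}$ all of those are independents, and then no vote after $t$ depends on the first $t$ votes.

Along a sufficiently sparse sequence of $t$, these sets of voters are disjoint. The event therefore occurs infinitely often almost surely, which proves forgetting. Kolmogorov's zero–one law gives the second assertion. ∎

*Proof of Theorem 1, (a)⇒(b).* The function $\mu$ is the pointwise limit of $E|2Z(t)-1|$, which is a polynomial in $p$.

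Suppose $\mu(p)>0$, and let $Z_\infty=\lim Z(t)$. Let $\mathcal F_T$ be generated by the types and coins of the first $T$ voters. If a voter is $(k+T)$-clean, its ancestors within $k$ steps form a tree. None of them is among the first $T$ voters, since a path of $T$ further references starts from each.

Replace the votes at the leaves of this tree by ones. By monotonicity, the voter votes 1 with conditional probability at most $f^k(1)$ given $\mathcal F_T$. Such voters have density one, so $E(Z_\infty\mid\mathcal F_T)\le f^k(1)$. Letting $k\to\infty$ and then $T\to\infty$ gives $Z_\infty\le z_+$, and hence $\mu\le m$. ∎

*Proof of necessity in Theorem 2.* For each $k$, consider the set of $p$ such that
$$
P\big(Z(t)\le\tfrac12-\tfrac1k\text{ for }k\le t\le T\big)\ge\tfrac1k\quad\text{for every }T\ge k.
$$
It is closed, because these probabilities are polynomials in $p$. The union over $k$ is the set of $p$ with a wrong cascade. ∎

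The implication (c)⇒(a) is trivial. It remains to construct the networks.

## V. Construction of the Networks

For $q=1/2$, put $I=(p_c,1)$ and $z_*=1/2$. For $q>1/2$, put $I=(p_*,1)$ and $z_*=z_+$. The number $p_*$ is chosen in Appendix B, and it ensures that $z_-<z_0<1/2<z_+$ on $I$.

The network stores one opinion in a register of growing size. Most voters belong to audiences, which receive either this opinion or a fresh one. Occasionally the stored opinion may itself be replaced. All these decisions are made by switches that respond to $p$.

### A. Reading the herder ratio

A *formula* $\Phi$ is a finite rooted tree whose leaves are labeled $+$ or $-$. Each inner vertex is either a gate with $r$ children, or a mixture with two children and a weight $\lambda$. Give the leaves the values $z_\pm(p)$, apply $F$ at gates, and take weighted averages at mixtures. The value at the root is a continuous function $R_\Phi(p)\in[z_-,z_+]$.

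**Lemma 1.** *For disjoint compact sets $A,B\subset I$, there is a formula with $R_\Phi>z_0$ on $A$ and $R_\Phi<z_0$ on $B$.*

*Proof for $q=1/2$.* Let $\mathcal R$ be the set of functions $2R_\Phi-1$ on $I$. It contains $m$, and it is convex because of mixtures. It is closed under $u\mapsto-u$, by exchanging the leaf labels. It is therefore closed under linear combinations whose coefficients have absolute sum at most one.

A gate with $r$ copies of one formula shows that $\mathcal R$ is also closed under
$$
u\mapsto p\,\Pi(u),\qquad \Pi(u)=2\pi\Big(\frac{1+u}2\Big)-1.
$$
Here $\Pi$ is an odd polynomial of degree $r$ with linear coefficient $1/p_c$.

Choose $(r+1)/2$ distinct numbers $t_i\in(0,1]$. By the Vandermonde determinant, there are numbers $c_i$ with $\sum c_it_i=p_c$ and $\sum c_it_i^k=0$ for $k=3,5,\dots,r$. Then
$$
\sum_i c_i\,p\,\Pi(t_iu)=pu. \tag{2}
$$
Thus $u\in\mathcal R$ implies $pu/\sum|c_i|\in\mathcal R$. Starting from $m$, we find that for every real polynomial $Q$, a positive multiple of $mQ$ belongs to $\mathcal R$. By the Weierstrass theorem, we can choose $Q$ positive on $A$ and negative on $B$. ∎

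For $r=3$, Eq. (2) amounts to $\frac89p\Pi(u/2)+\frac19p\Pi(-u)=pu/2$. The asymmetric case is proved in Appendix B.

### B. Channels

Until subsection E, probabilities include the random wiring. An event holds *with overwhelming probability* if its failure probability is $O(N^{-a})$ for every $a$. Such bounds are uniform in the input votes and in $p$ on a compact subset of $I$. Constants may depend on that subset and on the formulas used.

Let $Y$ be the output density of a gate or mixture. Let $y$ be the value predicted from the input densities, by $F$ or by the weighted average. Given the input votes,
$$
P(|Y-y|>u)\le Ce^{-cNu^2}, \tag{3}
$$
where $C,c>0$ depend only on $r$. For a gate, $EY=y$. A transposition in one bijection changes $NY$ by at most two, and changing one voter's type and coin changes it by at most one. So (3) follows from Azuma's inequality. For a mixture it follows from Hoeffding's inequality for sampling without replacement.

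A register *has sign* $\sigma\in\{+,-\}$ if all its densities are within $N^{-1/4}$ of $z_\sigma$.

**Lemma 2.** *Fix $\eta>0$ and consider a channel of length $L$, where $N\le L\le N^2$. With overwhelming probability:*

*(a) There is $\sigma$ such that all densities from layer $N/2$ onward are within $CN^{-1/3}$ of $z_\sigma$.*

*(b) If all input densities are at least $z_0+\eta$, then $\sigma=+$. If all are at most $z_0-\eta$, then $\sigma=-$.*

*(c) If two given coordinatewise ordered inputs, run with the same randomness, produce the same $\sigma$, then their output votes are identical.*

*For $q=1/2$, uniformly in $p\le p_c$, all densities from layer $N/2$ onward are within $\eta$ of $1/2$ with overwhelming probability.*

The proof is in Appendix A. By (3), a fixed number of branching steps after a channel preserves the accuracy $O(N^{-1/3})$, and hence the sign.

### C. Switches

Let $\Phi,A,B$ be as in Lemma 1. The *switch open on $A$ and closed on $B$* acts on a register as follows.

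1. Branch it into two registers. Call the first *old*. Send the second through a reset and then a channel, and call the result *fresh*.
2. Branch both, and build $r$ disjoint copies of $\Phi$ from gates and mixtures. Each leaf labeled $-$ receives its own old group, and each leaf labeled $+$ its own fresh group.
3. Send the $r$ resulting groups through a channel.

**Lemma 3.** *A switch has a variable $\xi\in\{-1,0,1\}$ that depends only on the randomness inside it. It is symmetrically distributed if $q=1/2$, and equals $+1$ if $q>1/2$.*

*Suppose the input has sign $\sigma$. With overwhelming probability, $\xi\ne0$ and the output has a sign. That sign is $\xi$ if $p\in A$, and it is $\sigma$ if $p\in B$ or $\sigma=\xi$.*

*Proof.* Compare the reset with an ideal version in which the first layer vote their coins. If a strip contains a layer of $r$ independents, the two versions agree on that strip from there on. Every strip contains such a layer, except with probability at most $N(1-(1-p)^r)^N$. We may therefore use the ideal version, which ignores the input.

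For $q=1/2$, let $\xi$ be the sign of the overall density of the ideal fresh register minus $1/2$. Flipping all coins shows that $\xi$ is symmetric. By Lemma 2(a), the fresh register has sign $\xi$ with overwhelming probability.

For $q>1/2$, put $\xi=+1$. The ideal strips are independent, and each of their voters votes 1 with probability at least $1/2$, by comparison with $q=1/2$. Since $z_0<1/2$, Hoeffding's inequality and Lemma 2(b) show that the fresh register has sign $+$ with overwhelming probability.

By (3), the outputs of step 2 have densities within $O(N^{-1/4})$ of
$$
\begin{cases}
z_\sigma & \text{if }\sigma=\xi,\\
R_\Phi(p) & \text{if }(\sigma,\xi)=(-,+),\\
1-R_\Phi(p) & \text{if }(\sigma,\xi)=(+,-).
\end{cases}
$$
The last case occurs only for $q=1/2$. On $A\cup B$, $R_\Phi$ is bounded away from $z_0$. Lemma 2(a,b) completes the proof. ∎

### D. Rounds

Choose compact intervals $I_n$ increasing to $I$.

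For Theorem 1, let $\theta=\mu/m$ on $I$ and $S=\{\theta>0\}$. Choose continuous functions $\theta_n:I\to[0,1]$ converging pointwise to $\theta$. For Theorem 2, let $S$ be the given set and $\theta_n=\theta=1$.

In both cases $S$ is the union of increasing compact sets $K_i$. In the first case one can take
$$
K_i=\{p\in I_i:\theta_n(p)\ge1/i\text{ for all }n\ge i\}.
$$
Let $d_i(p)$ be the distance from $p$ to $K_i$, with $d_i=1$ if $K_i$ is empty. Enumerate the pairs of positive integers. If the $n$-th pair is $(i,k)$, put
$$
\begin{aligned}
A_n&=\{p\in I_n:2^{-k}\le d_i(p)\le2^{1-k}\},\\
B_n&=\{p\in I_n:d_i(p)=0\ \text{ or }\ d_i(p)\ge2^{2-k}\}.
\end{aligned}
$$
These sets are compact and disjoint. They satisfy
$$
\begin{aligned}
p\in S&\ \Longrightarrow\ p\in B_n\text{ for all large }n,\\
p\in I\setminus S&\ \Longrightarrow\ p\in A_n\text{ for infinitely many }n.
\end{aligned}\tag{4}
$$
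Indeed, if $p\in S$, then $d_i(p)>0$ for only finitely many $i$. For each of those, $d_i(p)<2^{2-k}$ for only finitely many $k$. If $p\notin S$, then every $i$ has a $k$ with $2^{-k}\le d_i(p)\le2^{1-k}$.

At *level* $n$ we use the following switches. The *erasing switch* is open on $A_n$ and closed on $B_n$. For $\ell=1,\dots,n$, *switch $\ell$* is closed on $\{p\in I_n:\theta_n\ge\ell/n\}$ and open on $\{p\in I_n:\theta_n\le(\ell-1)/n\}$.

A *round* of size $N$ and level $n$ acts on a register, called the memory, in four steps.

1. Send the memory through a channel.
2. If the round is designated *erasing*, send the memory through the erasing switch.
3. Repeat the following $N$ times. Branch the memory into two registers. Send one through a channel to become the new memory. Send the other through a switch and then through a channel of length $N^2$, called an *audience*. Use the switches $1,\dots,n$ cyclically.
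4. Branch the memory into $2r$ groups and unite them in pairs. The resulting register, of size $2N$, is the output.

There are $rN^4$ voters in audiences and, for fixed $n$, only $O(N^3)$ others.

**Lemma 4.** *Fix $n$. Uniformly in $p\in I_n$ and in the input votes, with overwhelming probability there is a sign $\sigma$ with the following properties.*

*(R1) All output densities are within $1/n$ of $z_\sigma$.*

*(R2) For every $t$ up to the number of voters in the round, the number of ones among its first $t$ votes is within $2rN^4/n$ of*
$$
t\,[\theta_n(p)z_\sigma+(1-\theta_n(p))z_*].
$$

*(R3) Suppose the round is not erasing, or $p\in B_n$. If all input densities are at least $z_0+1/n$, then $\sigma=+$. If all are at most $z_0-1/n$, then $\sigma=-$. For $q>1/2$, the first implication holds without the supposition.*

*(R4) If the round is erasing and $p\in A_n$, its output votes are the same for all input votes. If also $q>1/2$, then $\sigma=+$.*

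*For $q=1/2$, uniformly in $p\le p_c$, (R2) holds with $1/2$ in place of the bracket.*

*Proof.* There are $O(N)$ channels and switches, so Lemmas 2 and 3 apply to all of them simultaneously. Let $\sigma$ be the sign of the memory after step 2. Step 3 preserves it. This gives (R1) and (R3).

For (R4), run the round with the all-zero and the all-one input. The last channel of the erasing switch receives ordered inputs and produces the sign $\xi$ in both runs. By Lemma 2(c) its outputs coincide, and so do all later votes. Monotonicity extends this to every input.

For (R2), note that each cycle of $n$ audiences has $\lfloor n\theta_n\rfloor$ closed switches, $n-\lceil n\theta_n\rceil$ open switches, and at most one other. Audiences behind closed switches have sign $\sigma$. Those behind open switches have the corresponding signs $\xi$.

If $q>1/2$, these signs $\xi$ are all $+$. If $q=1/2$, they are independent and symmetric, so all their partial sums are $O(N^{2/3})$ with overwhelming probability. The remaining audience in each cycle causes an error of at most $rN^3$, for a total of at most $rN^4/n$.

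All other errors are $o(N^4)$. They come from these partial sums, one incomplete cycle, the first $N/2$ layers of each audience, the density errors, and the voters outside audiences. The assertion for $p\le p_c$ follows from the last part of Lemma 2. ∎

### E. One network for all $p$

Join rounds $j=0,1,2,\dots$ in sequence, with round $j$ of size $N=2^j$. The first $r$ voters form the input of round 0.

Choose $j_1<j_2<\cdots$ so large that, at level $n$ and for all $N\ge2^{j_n}$:

- Lemma 4 fails with probability at most $N^{-8}$;
- a round has at most $N^4/n$ voters outside audiences;
- $\theta_n$ differs by at most $1/n$ at points of $I_n$ within distance $N^{-5}$.

Round $j$ has level $n$ if $j_n\le j<j_{n+1}$, and it is erasing exactly when $j=j_n$. Rounds before $j_1$ consist of step 4 alone. The network is hub-free, and it has $O(16^j)$ voters up to the end of round $j$.

*The network is almost surely tree-like.* Fix $k$, and expose one at a time the references behind an audience voter beyond layer $k$. Each reference is uniform among $N-O(1)$ choices, so the voter fails to be $k$-clean with probability $O(1/N)$. The expected number of audience voters in round $j$ that are not $k$-clean is thus $O(N^3)$.

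By Markov's inequality and the Borel–Cantelli lemma, this number is eventually at most $N^{7/2}$. The preceding round has at least $rN^4/16$ voters, so the voters that are not $k$-clean have density zero.

*Fixing the wiring.* Consider round $j$, of level $n$. Choose an $N^{-5}$-dense finite subset of each of $A_n$, $B_n$ and $I_n\setminus(A_n\cup B_n)$, and also of $(0,p_c]$ if $q=1/2$. This requires $O(N^5)$ grid points.

Consider the following $O(j)$ runs: the actual process and, for each $i\le j$, the two processes in which the input of round $i$ is set to all zeros or all ones. Given the wiring, add the probabilities that Lemma 4 fails in round $j$, over all these runs and grid points. The expectation of this sum is $O(jN^{-3})$. By Markov's inequality and the Borel–Cantelli lemma, almost every wiring makes it at most $1/N$ for all large $j$. Fix one such wiring that is also tree-like.

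Now take any $p\in I$, or any $p\in(0,1)$ if $q=1/2$. For large $j$, choose a grid point $p_j$ within $N^{-5}$ of $p$, from the same one of the sets above. Changing $p$ to $p_j$ changes the law of the types up to round $j$ by $O(N^4\cdot N^{-5})$ in total variation. Therefore, at the true parameter $p$ and for each of the runs,
$$
P\big(\text{round }j\text{ violates Lemma 4, read at }p_j\big)=O(2^{-j}). \tag{5}
$$
Almost surely there are only finitely many violations. Moreover, $p_j\to p$, and $\theta_n(p_j)\to\theta(p)$ for $p\in I$.

*Completion of the proofs of Theorems 1 and 2.* The error in (R2) is $o(16^j)$, and at least $r16^{j-1}$ voters precede round $j$. Hence $Z(t)$ converges to the limit of the bracket in (R2) whenever that limit exists. For $q=1/2$ and $p\le p_c$, this gives $Z(t)\to1/2$.

Let $p\in S$. By (4), (R1) and (R3), the sign $\sigma$ is eventually constant. Thus
$$
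Z(t)\to\theta(p)z_\sigma+(1-\theta(p))z_*.
$$
This equals $(1+\sigma\mu(p))/2$ in Theorem 1 and $z_\sigma$ in Theorem 2.

Both signs have positive probability. Indeed, by (5), a run started from a unanimous input at a sufficiently late round keeps that sign forever with probability at least $1/2$. The actual input of that round takes either unanimous value with positive probability, independently of the later types and coins.

Finally, let $p\in I\setminus S$. By (4) and (R4), infinitely many rounds have an output that does not depend on their input. Later rounds read the past only through that output, so the network forgets. In Theorem 1 we have $\theta(p)=0$, so $Z(t)\to1/2$ whatever the signs are. In Theorem 2, (R4) produces the sign $+$, and (R1) and (R3) preserve it, so $Z(t)\to z_+$. ∎

## VI. Concluding Remarks

The table compares the results with those of [2].

| Networks | Symmetric case | Asymmetric case, $q<1$ |
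|---|---|---|
| At most $r$ citations | No two-peak phase | No two-peak phase |
| $\omega>-1$, according to [2] | Order parameter $m$ | One discontinuous transition |
| Tree-like, at most $r+1$ citations | Every Baire class one $\mu\le m$ | Every $F_\sigma$ wrong-cascade set within $(p_*,1)$ |
| Tree-like, arbitrary hubs | No further order parameters | No further sets within $(p_*,1)$ |

In the networks of Section V, all but a vanishing fraction of the voters are cited exactly $r$ times. They thus share one limiting degree distribution and one local ancestry, yet they realize every order parameter available to tree-like networks. The universality found in [2] must therefore rely on the growth rule of those networks. It does not follow from their hub sizes or from the absence of short loops.

Our examples are deliberately wired, and we make no claim that typical networks behave like them. Two questions remain. We do not know whether $\mu\le m$ holds without the tree-like assumption, that is, whether short loops can strengthen a cascade. We have also not classified the asymmetric phase diagrams below $p_*$.

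## Appendix A. Proof of Lemma 2

Let $x_k$ be the value of $F$ at the densities of layer $k$, where layer 0 is the input. Given the past, the densities in layer $k+1$ are independent with mean $x_k$. By (3), with overwhelming probability they are within $N^{-1/3}$ of $x_k$ for every $k$. On that event,
$$
x_{k+1}=f(x_k)+O(N^{-1/3}). \tag{6}
$$

For $q=1/2$, the iterates of $f$ converge to $1/2$ uniformly in the starting point and in $p\le p_c$. This proves the last assertion.

For $p\in I$, suppose that $x_k$ is a fixed distance from $z_0$. By (6), within a bounded number of steps the sequence enters a neighborhood of $z_+$ or $z_-$, according to its side, on which $f$ is a contraction. After $O(\log N)$ further steps it stays within $O(N^{-1/3})$ of that root. This proves (b). For (a), it remains to show that the sequence leaves a fixed neighborhood of $z_0$ within $N/4$ steps.

*Escape from $z_0$.* Choose $\rho>1$ and $\eta'>0$ with $f'\ge\rho^2$ on $[z_0-\eta',z_0+\eta']$. Suppose $x_k\ge z_0$, the other case being analogous.

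Given the wiring of a gate, its votes are independent with success probabilities bounded away from 0 and 1. The conditional mean of its density has expectation $x_k$ and, by (3), variance $O(1/N)$. By Chebyshev's inequality and the Berry–Esseen theorem, for every fixed $b$ the density exceeds $x_k+b/\sqrt N$ with probability bounded below. Applying this to the $r$ gates, we get $x_{k+1}\ge z_0+b/\sqrt N$ with probability at least some $c(b)>0$.

Now suppose $x_l\ge z_0+d$ with $d\le\eta'$. By (3), all densities in the next layer are at least $z_0+d/\rho$, except with probability $C'e^{-c'Nd^2}$. In that case $x_{l+1}\ge z_0+\rho d$.

The sum of these exceptional probabilities over $d=b\rho^i/\sqrt N$, $i\ge0$, is at most $1/2$ for large $b$. Hence, from any state, distance $\eta'$ is reached within $O(\log N)$ steps with probability at least $c(b)/2$. It is therefore reached within $N/4$ steps except with probability $e^{-c''N/\log N}$. This proves (a).

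*Merging.* Let $D_k$ count the voters of layer $k$ on which the two runs differ. If their density vectors are $y\le y'$, monotonicity gives
$$
D_k=N\sum_i(y_i'-y_i),\qquad E(D_{k+1}\mid\text{past})=rN\,[F(y')-F(y)].
$$
At $(z_\sigma,\dots,z_\sigma)$ we have $r\,\partial_iF=f'(z_\sigma)<1$. While both runs remain near $z_\sigma$, the conditional expectation is thus at most $\kappa D_k$, for some $\kappa<1$. The probability that they remain there from layer $N/2$ onward and still differ at layer $N$ is $O(N\kappa^{N/2})$. This proves (c). ∎

## Appendix B. Proof of Lemma 1 in the Asymmetric Case

Put $\delta=1-p$, and for the moment allow any $q\in(0,1)$. At $\delta=0$, Eq. (1) has the simple roots $0,1/2,1$. For small $\delta$ the three roots are therefore smooth in $\delta$, with $z_-=q\delta+O(\delta^2)$, and
$$
\frac{2z_-+z_+}3<z_0<\frac{z_-+2z_+}3. \tag{7}
$$
If $q>1/2$ and $\delta>0$, then $f(1/2)>1/2$, so $z_0<1/2$. Call a formula *high* where its value exceeds $z_0$ and *low* where it is less than $z_0$.

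*Separating two points.* We claim that if $0<\delta'<\delta$ and $\delta$ is small enough, some formula is high at $\delta$ and low at $\delta'$.

Let $g(x,\delta)$ be the value of $F$ with two arguments $x$, $(r-1)/2$ arguments $z_+$, and $(r-3)/2$ arguments $z_-$. Then $g(x,0)=2x-x^2$ and $g(0,\delta)\ge q\delta$. Hence there is $c\in(0,1/10)$ such that $\partial_xg\ge3/2$ and $\partial_\delta g>0$ on $[0,c]^2$.

Define $x_0(s)=z_-(s)$ and $x_{i+1}(s)=g(x_i(s),s)$. Each $x_i$ is the value of a formula. The sequence $x_i(\delta)$ grows by a factor of at least $3/2$ while it lies in $[0,c]$. Let $k$ be the first index with $x_k(\delta)>c$.

For small $\delta$ we have $x_k(\delta)\le g(c,\delta)<1/4$. Also $k\to\infty$ as $\delta\to0$, because $x_i(0)=0$ for every $i$. By induction on $i\le k$, each $x_i$ is increasing on $[0,\delta]$, with
$$
x_i'(s)\ge\frac q2\Big(\frac32\Big)^i.
$$

On $[0,\delta]$, consider
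$$
\psi=\frac{z_+-z_0}{z_+-x_k}\in(0,1).
$$
We have $(\log\psi)'\ge x_k'-C$, with $C$ independent of $k$. So $\psi$ is strictly increasing when $\delta$ is small. The mixture $\lambda x_k+(1-\lambda)z_+$ is high where $\psi>\lambda$ and low where $\psi<\lambda$. Choosing $\psi(\delta')<\lambda<\psi(\delta)$ proves the claim.

Applying the claim to $1-q$ and exchanging the candidates gives a formula that is low at $\delta$ and high at $\delta'$. Choose $p_*$ so that these statements and (7) hold throughout $(p_*,1)$.

*Separating compact sets.* Given formulas $\Phi$ and $\Psi$, define $\Phi\vee\Psi$ and $\Phi\wedge\Psi$ to be formulas with the respective values
$$
\frac{f^h(R_\Phi)+f^h(R_\Psi)+z_+}3,\qquad
\frac{f^h(R_\Phi)+f^h(R_\Psi)+z_-}3.
$$
As $h\to\infty$, $f^h(R_\Phi)$ converges uniformly to $z_+$ on compact sets where $\Phi$ is high, and to $z_-$ on compact sets where it is low.

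By (7), for large $h$ the formula $\Phi\vee\Psi$ is high on prescribed compact sets where one of the two is high. It is low on a prescribed compact set where both are low. The same holds for $\Phi\wedge\Psi$ with high and low exchanged.

We may assume that $A$ and $B$ are nonempty. Fix $a\in A$. For each $b\in B$, some formula is high at $a$ and low on a compact neighborhood of $b$. Combining finitely many by $\wedge$ gives a formula that is low on $B$ and high on a compact neighborhood of $a$. Combining finitely many of these by $\vee$ proves the lemma. ∎

## Appendix C. Proof of Theorem 3

We use the following form of Toom's theorem [14]. Start from all ones on $\mathbb Z^2$. At each step, give site $x$ the majority of the previous values at $x$, $x+e_1$ and $x+e_2$, and then set it to zero independently with probability at most $\varepsilon$. There is $\varepsilon\in(0,1/4]$ such that every site equals one with probability at least $3/4$ at every time.

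Let the cell's registers have size $M$, and let $N$ be a large even multiple of $M$. Regard each input group as a group of size $N$ by listing each member $N/M$ times. Lemma 2 still applies, since it is conditional on the input votes.

Send each of the three input registers through a channel. Mix the results group by group with equal weights, and apply another channel. Then apply a switch open on $A$ and closed on $B$. Finally, retain $M$ random members of each group as the output.

For fixed $M$ there are finitely many inputs. As $N\to\infty$, the conclusions of Lemmas 2 and 3 therefore hold for all inputs and all ordered pairs of inputs simultaneously, with probability tending to one. The sign entering the switch is then the majority of the signs produced by the first three channels.

For $p\in A$, call the cell *good* if its output is the same for all inputs. As in (R4), this has probability tending to one.

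For $p\in B$, call a register *positive* if all its densities are at least $1/2+m/4$. Call the cell *good* if every input with at least two positive registers gives a positive output. Each such input produces the sign $+$. By Lemma 2(c), it gives the same output of the switch as the all-one input. The sample retained from this one output is positive except with probability at most $re^{-cM}$.

Choose first $M$ and then $N$ large. Averaging over the wiring, we find one cell that is good with probability at least $1-\varepsilon$ for every $p\in A\cup B$. Goodness depends only on the types and coins inside the cell, so different copies are good independently.

For $p\in A$, dependence on the initial votes requires a backward path of $s$ cells, none of which is good. This has probability at most $(3\varepsilon)^s\le(3/4)^s$.

For $p\in B$ and all initial votes equal to one, the indicators of positive outputs dominate Toom's process. Each output is therefore positive with probability at least $3/4$. The all-zero case follows by symmetry. ∎
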